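# On-Line ON-OFF Control of Tandem Lines with End-to-End Deadlines: Tight Competitive Bounds for Identical Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line ON-OFF control of a line of stations, each with its own service time, wake-up cost, idling cost and busy cost. Identical tasks visit the stations in order and must leave within $d$ time units of their arrival. Control is centralized, buffers are unlimited, and wake-ups are instantaneous. Take the longest service time as the unit of time, and let $K$ be the largest burst that the line can finish on time. We assume that at most $K-h+1$ tasks arrive in any $K$ time units, for a known $h\ge1$. We prove that the best competitive ratio, in the worst case over lines, is
$$\Theta\big(\min\{(K/h)^{1/3},\,K^{1/5}\}\big)$$
for both deterministic and randomized controllers. Thus the ratio at full load is $\Theta(K^{1/5})$. If the load of every such window is at most $1-\varepsilon$, the ratio is $O(\varepsilon^{-1/3})$, whatever the deadline, the number of stations, their speeds and their costs. No bound on the controller's computation time is claimed.

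## 1 Introduction

Many Discrete Event Systems (DESs) save energy by letting work accumulate while they are OFF and then serving it in a batch. Miao, Xu and Jiang [1] study this for a single station serving identical tasks with a common relative deadline. They assume that no deadline window receives more tasks than the station can serve in it, and show that the best wake-up time can then be found without knowledge of future arrivals.

In the applications behind that model, such as sensor networks and manufacturing, a task usually visits several stations and only its end-to-end delay matters. Time spent forming a batch at one station is then lost to all the others, and a sudden burst can shrink the time available. This leads to the following question: *how close to the off-line optimum can an on-line controller keep a whole line, if it may never miss a deadline?*

We answer it up to an absolute constant, in the worst case over lines, for identical tasks under a sliding-window bound on arrivals. There are two contributions.

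*(i)* For every line we construct a deterministic controller with ratio $O(\min\{(K/h)^{1/3},K^{1/5}\})$. Here $K$ is the burst capacity of the line and $h-1$ is the part of it that the arrivals leave unused. Any fixed fraction of spare capacity therefore gives a constant ratio for lines of every length.

*(ii)* We prove a matching lower bound for randomized controllers. It holds even if all decisions to sleep are made with hindsight. In contrast to a single station, a line suffers an unbounded loss from the decisions to wake up alone.

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the off-line results on which the controller rests, Section 5 contains the on-line results, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

The first relevant line of research concerns power-down decisions for tasks that need one station. When service cannot be postponed, the problem is ski rental [2], whose timeout rule we use. Irani, Shukla and Gupta [3] combine sleeping with procrastination and speed scaling. For fixed speeds and inputs feasible on one processor, Chen et al. [4] give a 4-competitive algorithm using two processors. Liang, Iwama and Liao [5] improve this to 3 and prove a lower bound of 2.1. Bidlingmaier [6] relates the problem on parallel processors to on-line machine minimization.

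Our model is that of [1] with several stations in series. The competitive ratios in [1] are derived from inputs with one task per active period, and we do not use them.

The second line concerns multi-stage systems. Mao and Cassandras [7] control service rates off-line under end-to-end deadlines. Vaze and Nair [8] give competitive speed scaling for tandem servers, with flow time plus energy as the objective. Closest to our setting are the periodic [9] and adaptive [10] power managers of Chen, Huang, Knoll and Buckl for hard real-time pipelines with bounded arrivals. These guarantee the deadlines, but we know of no earlier competitive bound for such pipelines.

Some ingredients of our proofs are classical. Comparing periodic batches with arbitrary schedules is a theme of lot sizing with finite production rates [11]. Geometrically growing lots come from lot streaming [12]. We group stations by the greedy argument of the Vitali covering lemma.

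## 3 System Model and Problem Formulation

Tasks $1,\dots,N$ arrive at times $a_1\le\dots\le a_N$. Each visits stations $1,\dots,M$ in order and must leave by $a_j+d$. Station $k$ serves one task at a time, without preemption, in time $\beta_k\ge0$. We scale time so that $\max_k\beta_k=1$. Buffers are unlimited. Service is first-come first-served, which loses nothing because the tasks are identical.

Station $k$ is initially OFF, which is free. It can be woken instantly at cost $W_k\ge0$. While ON, it costs $B_k$ per unit time when busy and $I_k$ when idle, where $0\le I_k\le B_k$. Put
$$L_k=\sum_{l<k}\beta_l,\qquad L=\sum_l\beta_l,\qquad K=\lfloor d-L\rfloor+1,$$
and assume $d\ge L$. The *capacity* $K$ is the largest number of simultaneous arrivals that can all be served on time.

**Assumption 1.** For a known integer $1\le h\le K$ and $Q=K-h+1$, we have $a_{j+Q}\ge a_j+K$ whenever $j+Q\le N$.

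For $M=1$, the assumption of [1] implies Assumption 1 with $h=1$.

An *on-line controller* knows the line, $d$, $h$ and the arrivals so far. It must meet every deadline on every input satisfying Assumption 1. Its *competitive ratio* is the supremum, over such inputs fixed in advance, of its expected cost divided by the off-line optimum $J^*$.

We write $R=K/h$. Logarithms are binary. The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants only.

Let station $k$ start task $j$ at time $u_k(j)+L_k$. We call $u$ the *timetable*. It is feasible exactly when
$$a_j\le u_1(j)\le\dots\le u_M(j)\le a_j+d-L,\qquad u_k(j+1)\ge u_k(j)+\beta_k. \tag{1}$$
Let $u^*$ be the timetable of an optimal schedule. Define
$$g_k(x)=\min\{W_k,I_kx\},\qquad c(u)=\sum_k\sum_j g_k\big(u_k(j+1)-u_k(j)\big).$$
For a set $S$ of stations let $\Gamma_S=\sum_{k\in S}g_k(K)$, and write $\Gamma$ when $S$ is the whole line. Each $g_k$ is nondecreasing, concave and subadditive. In particular, deleting start times cannot increase $c$.

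**Lemma 1.**

*(a) Every schedule with timetable $u$ costs at least $\sum_kW_k+c(u)$. If each station $k$ sleeps after idling for $W_k/I_k$ and wakes only to start a task, the cost is at most $2J^*+2c(u)$.*

*(b) If $n$ tasks have arrival times pairwise at least $2K$ apart, then $n\Gamma\le J^*$.*

*(c) Under Assumption 1, the timetable given by $u_k(1)=a_1$ and $u_k(j)=\max\{a_j,u_k(j-1)+1\}$ is feasible and has $c(u)\lesssim KJ^*$.*

Lemma 1 reduces the problem to choosing, on-line, a feasible timetable with small $c(u)$.

## 4 Off-line Control

An on-line controller has less time at its disposal than the optimum. In this section we bound the cost of compressing an off-line schedule.

**Definition 1.** A *pattern* with $m$ tasks on a set $S$ of consecutive stations is an array $p_k(j)$, $k\in S$, $0\le j<m$, that is nondecreasing in $k$ and satisfies $p_k(j+1)\ge p_k(j)+\beta_k$. Its cost is $c(p)$. *Offsets* are nonnegative numbers $o_k$ that are nondecreasing in $k$. The pattern *fits* $o$ if
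$$o_k\le p_k(0)\quad\text{and}\quad p_k(m-1)\le o_k+m-1\qquad(k\in S).$$

Unless stated otherwise, $S$ is the whole line. Patterns that fit the same offsets can follow one another at the full rate of one task per unit time.

**Lemma 2.** *Let $\frac12\le\alpha\le1$, and let $\beta_k\le\alpha$ on $S$. Let $v$ be a pattern on $S$ with $n\le K$ tasks, such that all numbers $v_k(j)-j$ lie in an interval of length $D$. For every $w\ge0$ there are offsets $o_k\le w$ with the following property. For every $m$, some pattern $p$ on $S$ with $m$ tasks fits $o$ and satisfies*
$$\alpha j\le p_k(j)\le\alpha j+w,\qquad c(p)\lesssim\Big(1+\frac mn+\frac{mD}{n(w+1)}\Big)\big(c(v)+\Gamma_S\big).$$

The constant in Lemma 2 does not depend on the number of stations. The lemma is too weak for a burst that nearly fills the capacity, because stations before or after the bottleneck may then use batches much larger than the remaining slack.

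To treat this case, let $K\ge16$ and $T=\lfloor K/16\rfloor$. For $\sigma\ge0$, let $F(\sigma)$ be the least cost of a pattern with $n$ tasks and entries in $[0,n-1+\sigma]$, minimized over $T\le n\le K$. The function $F$ is nonincreasing.

**Lemma 3.** *For all $\sigma\ge0$ and $0\le w\le K$ there are offsets $o_k\le w$ such that, for every $m\le K$, some pattern $p$ with $m$ tasks fits $o$ and satisfies*
$$c(p)\lesssim\Big(\log\Big(2+\frac m{w+1}\Big)+\frac{m\sigma}{K(w+1)}\Big)\big(F(\sigma)+\Gamma\big). \tag{2}$$

At full load there is no time to empty the line when $w$ changes. The next lemma makes that unnecessary.

**Lemma 4.** *Let $\rho\ge1$. There are offsets $\Lambda(w)$, $0\le w\le K$, such that $\Lambda(0)=0$, each $\Lambda_k$ is nondecreasing and 1-Lipschitz in $w$, and the following holds. For all $w$, all $m\le K$ and each $\sigma\in\{5K,\ 36\rho(w+1)\}$, some pattern with $m$ tasks fits $\Lambda(w)$ and satisfies (2).*

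## 5 On-line Control

### 5.1 Deterministic Controller

Assume $K\ge16$ and $h\le T$. The other cases are handled in the proof of Theorem 1. Fix an integer $\rho\ge1$.

The controller announces *runs*. A run is a pattern, placed in time, for consecutive tasks that have already arrived. A task may belong to several runs, and *$u_k(j)$ is the least time that any run assigns to task $j$ at station $k$.*

Let $P(t)$ be the last task to which some run announced by time $t$ assigns a time at most $t-1$ at station $M$, or $0$ if there is none. Tasks $1,\dots,P(t)$ are *finished* at $t$. The other tasks that have arrived by $t$ are *pending*.

**Definition 2.** The intervals $(nT,(n+1)T]$ are *rounds*. A time $t$ in this round is *loaded* if more than $T$ tasks arrive in $(nT-3K,t]$. A *loaded period* is a maximal interval of loaded times.

The loaded times of a round form a final segment of it. If the times just after $nT$ are loaded, so is $nT$. Hence loaded periods are closed intervals, and each round meets at most one.

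The *rank* of a task is its position among the arrivals of its round. We cut each round's tasks into consecutive *classes*. A class beginning at rank $i$ *closes* when it has $\min\{T,h+i-1\}$ tasks or when the round ends, whichever comes first.

There are three rules. At any instant, arrivals are recorded first and the completions of Rule 2 are announced next. Empty runs are omitted.

**Rule 1 (sweep).** At the end $t$ of each round, announce a cheapest run for all $m$ pending tasks with times in $[t,t+m-1+T]$.

**Rule 2 (head start).** For each $y\in\{h,2h,4h,\dots\}$, act at every time $\theta$ at which a task of rank $\rho y$ arrives. Take the first $y$ pending tasks, or all of them if there are fewer. Announce a cheapest run for them on the stations with $L_k<2y$, with times in $[\theta,\theta+2\rho y]$.

When a loaded period begins at $\tau$, *complete* every uncompleted head start with $\tau-3T<\theta\le\tau-4\rho y$. To do so, extend it to the remaining stations by a cheapest pattern with times in $[\tau-2y,\tau-1]$. These stations have $L_k\ge2y$, so the actual starts are not before $\tau$.

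**Rule 3 (conveyor).** In a loaded period beginning at $\tau$, the tasks $j>P(\tau)$ are *conveyor tasks*. Let $r_j$ be the later of $\tau$ and the closing time of the class of $j$. Put $x_j=r_j$ for the first conveyor task and $x_j=\max\{r_j,x_{j-1}+1\}$ afterwards. Define
$$Z_j=a_j+K-x_j,\qquad z_j=\min_{j\le l<j+Q}\big\{\hat a_l+K-x_j-(l-j)\big\}, \tag{3}$$
where $\hat a_l=\max\{\min(a_l,x_j),\ a_{l-Q}+K\}$. Here $a_l=-\infty$ for $l\le0$ and $a_l=+\infty$ for $l>N$. The number $\hat a_l$ is a lower bound on $a_l$ known at time $x_j$. Thus $z_j-1$ is slack that no future arrival can take away.

Cut the conveyor tasks into consecutive *blocks*. A block beginning with task $i$ contains $\lfloor(Z_i+1)/2\rfloor$ tasks, or the rest of the class of $i$ if that is shorter. If $x_i$ lies in the period, announce the block at time $x_i$. Use a cheapest pattern that fits $\Lambda((z_i-1)/2)$, shifted by $x_i$.

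Sweeps serve light traffic and the conveyor serves heavy traffic. Head starts leave the conveyor some slack when heavy traffic begins.

Call task $j$ *punctual* if it is finished at time $a_j+K$. Call a loaded period beginning at $\tau$ *regular* if all tasks with $a_j\le\tau-K$ are punctual.

**Lemma 5.** *Let $p$ be a conveyor task of a regular period. Let $E_p$ be the number of tasks $i<p$ with $a_i>r_p-6T$, and let $\Delta_p=8\rho(E_p+h)$.*

*(a) We have $a_p>r_p-3T$, and at most $T$ tasks $j\ge p$ have $a_j<r_p$.*

*(b) At most $\Delta_p$ tasks $j\ge p$ have $a_j<r_p-\Delta_p$.*

Lemma 5 bounds the delay caused by holding tasks back. We use it to show that when a large block has little slack, the optimum has little slack too.

**Lemma 6.** *The following hold for the conveyor tasks $j$ of a regular period.*

*(a) $h\le z_j\le Z_j\le K$, and $z_j+x_j-j$ is nondecreasing in $j$.*

*(b) Each class contains $O(\log 2R)$ blocks.*

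*(c) Suppose that $z_j\le K/(18\rho)$ and that the class of $j$ has more than $z_j$ tasks. Then there are $n$ consecutive tasks, $K/2\le n\le K$, arriving in $[x_j-3K,x_j]$, whose entries in $u^*$ lie in an interval of length $n-1+18\rho z_j$.*

**Lemma 7.** *Every task is punctual, so every loaded period is regular. The timetable $u$ is feasible and can be executed on-line.*

**Theorem 1.** *Under Assumption 1, every line has a deterministic on-line controller with competitive ratio*
$$O\big(\min\{(K/h)^{1/3},K^{1/5}\}\big).$$
*It also has one with ratio $O(\sqrt{M\log 2R}+\log^3 2R)$.*

### 5.2 Randomized Controller

Randomization cannot improve the first bound of Theorem 1. After a small burst, a controller must choose between pushing some tasks forward in costly small batches and waiting. If it waits, a second burst can leave it almost no slack.

**Theorem 2.** *Let $\rho\ge1$ be an integer with $4\rho^3\max\{h,\rho^2\}\le K$. There is a line with capacity $K$ and $4\rho^2+1$ stations on which every randomized on-line controller has competitive ratio at least $\rho/512$.*

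Take $\rho=\lfloor\min\{(K/(4h))^{1/3},(K/4)^{1/5}\}\rfloor$, and use the trivial bound 1 if this is zero. Together with Theorem 1, this gives the main result.

**Corollary 1.** *For all integers $1\le h\le K$, the supremum over lines of capacity $K$ of the best competitive ratio under Assumption 1 is $\Theta(\min\{(K/h)^{1/3},K^{1/5}\})$. This holds for deterministic and for randomized controllers.*

## 6 Conclusions

For tandem lines with identical tasks and window-bounded arrivals, we have found the order of the worst-case price of not knowing future arrivals. A fixed fraction of spare capacity makes it a constant for all lines. Without spare capacity it grows as the fifth root of the capacity.

Two questions remain open. Our bounds are tight over all lines, but they do not determine the ratio for a fixed number of stations. Also, the controller uses cheapest patterns. These minimize piecewise linear functions over polytopes and are computable, but we give no polynomial-time algorithm for them.

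## References

1. L. Miao, L. Xu, D. Jiang. Optimal on-off control for a class of discrete event systems with real-time constraints. arXiv:1809.01711, 2018.
2. A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.
3. S. Irani, S. Shukla, R. Gupta. Algorithms for power savings. SODA 2003.
4. J.-J. Chen, M.-J. Kao, D. T. Lee, I. Rutter, D. Wagner. Online power-managing strategy with hard real-time guarantees. arXiv:1304.1590, 2013.
5. Y.-C. Liang, K. Iwama, C.-S. Liao. Improving the bounds of the online dynamic power management problem. arXiv:2209.12021, 2022.
6. G. A. Bidlingmaier. Minimum-energy scheduling with wake-up costs: online equivalence and offline complexity. arXiv:2612.08972, 2026.
7. J. Mao, C. G. Cassandras. Optimal control of multi-stage discrete event systems with real-time constraints. *IEEE Trans. Automatic Control* 54, 2009.
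8. R. Vaze, J. Nair. Speed scaling with tandem servers. arXiv:1907.04498, 2019.
9. G. Chen, K. Huang, C. Buckl, A. Knoll. Applying pay-burst-only-once principle for periodic power management in hard real-time pipelined multiprocessor systems. *ACM TODAES*, 2015.
10. G. Chen, K. Huang, A. Knoll. Adaptive dynamic power management for hard real-time pipelined multiprocessor systems. RTCSA 2014.
11. D. Atkins, M. Queyranne, D. Sun. Lot sizing policies for finite production rate assembly systems. *Operations Research* 40, 1992.
12. C. N. Potts, K. R. Baker. Flow shop scheduling with lot streaming. *Operations Research Letters* 8, 1989.

## APPENDIX

**Proof of Lemma 1:** (a) Between two consecutive starts at distance $\beta_k+\delta$, station $k$ pays at least $B_k\beta_k+g_k(\delta)\ge g_k(\beta_k+\delta)$. It also pays for its first wake-up.

Under the timeout rule, an idle gap $\delta$ costs at most $2g_k(\delta)$. The first wake-up and the last timeout cost at most $2W_k$. The busy cost is the same in all schedules, and adding $\sum_kW_k$ to it gives at most $J^*$.

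(b) Since $a_j\le u_k^*(j)<a_j+K$, these tasks start at least $K$ apart at each station. Hence $c(u^*)\ge(n-1)\Gamma$. Also $\sum_kW_k\ge\Gamma$, so (a) applies.

(c) We have $u_k(j)=a_i+j-i$ for some $i\le j$. Write $j-i=qQ+\nu$ with $0\le\nu<Q$. Then $a_j\ge a_i+qK$, so $u_k(j)\le a_j+K-1$ and (1) holds.

The timetables $u$ and $u^*$ differ by at most $K$ in each entry, so $c(u)\le c(u^*)+2N\Gamma$. Applying (b) to tasks $1,2K+1,4K+1,\dots$ gives $N\Gamma\le2KJ^*$. ∎

**Proof of Lemma 2:** Let $c_k$ be the cost of $v$ at station $k$, and put
$$\kappa_k=\frac{c_k+g_k(n)}n,\qquad \mu_k=\frac1n\sum_jv_k(j).$$
The $\mu_k$ are nondecreasing and lie in an interval of length $D$. Let $b_k$ be the largest integer $b\ge1$ with $g_k(b)>96\kappa_kb$, or $0$ if there is none. Since $g_k(b)\le\kappa_k\max\{n,b\}$, we have $b_k<n/96$.

*Step 1: groups.* Repeatedly choose an ungrouped station $k$ with largest $b_k$. Form a group $G$ with *center* $k$ from all ungrouped $l$ with $|\mu_l-\mu_k|\le b_k/96$. Put $b_G=b_k$ and $\kappa_G=\sum_{l\in G}\kappa_l$.

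An interval chosen earlier has radius at least $b_k/96$, so it cannot lie strictly between $\mu_k$ and such a $\mu_l$. Hence each group consists of consecutive stations.

The distance between any two centers exceeds both radii. If there are at least two groups, the radii therefore sum to at most $2D$, that is,
$$\sum_Gb_G\le192D. \tag{4}$$

*Step 2: a fast batch for each group.* Let $G$ have center $k$, first station $f$, last station $\ell$, and $b=b_G\ge1$. Choose $i$ uniformly from $\{0,\dots,n-1-b\}$, which has at least $n/2$ elements, and restrict $v$ to tasks $i,\dots,i+b$. The expected cost is at most $2b\kappa_G$ on $G$ and at most $2b\kappa_k$ on $k$. The nonnegative quantity
$$\big(v_k(i)-v_f(i)\big)+\big(v_\ell(i+b)-v_k(i+b)\big)$$
has expectation at most $4b/96$. By Markov's inequality, there is an $i$ for which all three quantities are at most four times these bounds.

Put $X=v_k(i+b)-v_k(i)$. By subadditivity, $g_k(X)\le8b\kappa_k<g_k(b)/12$, so $X<b/12$ by concavity. The entries of the restriction to $G$ thus span at most $b/12+b/6=b/4$. Moreover $X\ge b-D$. Hence $b_G\le2D$, which proves (4) for a single group as well.

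For $1\le e\le b$, put $q=\lfloor b/e\rfloor\ge b/(2e)$. Keep tasks $i,i+q,\dots,i+eq$, divide their times by $q$, and translate. The result is a pattern on $G$ with $e+1$ tasks, entries in $[0,e/2]$ and cost at most $8b_G\kappa_G$. For $e=0$, including groups with $b_G=0$, the zero array has these properties.

*Step 3: assembly.* Let $\eta=\min\{1,w/(384D)\}$, with $\eta=1$ if $D=0$. Put $e_G=\lfloor\eta b_G\rfloor$, and let $\lambda_G$ be the sum of $2e_{G'}$ over the groups upstream of $G$. By (4), $\lambda_G+2e_G\le w$. Set $o_k=\lambda_G+e_G$ for $k\in G$.

Group $G$ serves consecutive batches of $e_G+1$ tasks, the last possibly shorter. The batch beginning with task $i$ uses the pattern of Step 2 shifted by $o_k+\alpha i$.

Since $\alpha\ge\frac12$, a batch ending with task $j$ has all entries at most $o_k+\alpha j$. So consecutive batches are at least $\alpha\ge\beta_k$ apart, and the array fits $o$. Also
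$$\lambda_G+\alpha j\le p_k(j)\le\lambda_G+2e_G+\alpha j\qquad(k\in G).$$
This gives monotonicity between groups and the required range.

The gap between two batches is at most $2(b_G+1)$. At a station $l\in G$ it costs at most $192(b_G+1)\kappa_l$, because $b_l\le b_G$. Group $G$ therefore costs
$$O\Big(\Big(1+\frac m{e_G+1}\Big)(b_G+1)\kappa_G\Big).$$
Finally, $b_G+1\le n$, $\ n\sum_G\kappa_G\le c(v)+\Gamma_S$, and
$$\frac{b_G+1}{e_G+1}\le1+\min\{2D,1/\eta\}\lesssim1+\frac D{w+1}.\qquad∎$$

**Proof of Lemma 3:** Let $v$, with $n$ tasks, attain $F(\sigma)$. Note that $n\ge K/32$. Fix $k^*$ with $\beta_{k^*}=1$, so that $j\le v_{k^*}(j)\le j+\sigma$. Put $\gamma_k=1-\max_{l\le k}\beta_l$ for $k\le k^*$, and $\gamma_k=1-\max_{l\ge k}\beta_l$ for $k\ge k^*$. Comparing $k$ with $k^*$ and with a station attaining the maximum gives
$$-\gamma_kn\le v_k(j)-j\le\sigma\quad(k\le k^*),\qquad 0\le v_k(j)-j\le\sigma+\gamma_kn\quad(k\ge k^*). \tag{5}$$
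The stations with $\gamma_k\le\sigma/n$ are consecutive and include $k^*$. We call them the middle and treat three parts of the line separately.

*Middle.* Apply Lemma 2 with $\alpha=1$, $D=3\sigma$ and width $w/3$, and shift by $w/3$. The offsets and all numbers $p_k(j)-j$ lie in $[w/3,2w/3]$. The cost satisfies (2).

*Upstream.* For $\gamma\in\{\frac12,\frac14,\dots\}$, let $S_\gamma$ consist of the stations before the middle with $\gamma<\gamma_k\le2\gamma$. These sets are intervals of stations and occur in order of decreasing $\gamma$. By (5), Lemma 2 applies to each nonempty $S_\gamma$ with $\alpha=1-\gamma$ and $D=4\gamma n$.

Let $j_0=0$, $j_1=\lfloor w\rfloor+1$, and $j_{t+1}=2j_t$ for $t\ge1$. Phase $t$ consists of the tasks $j_t\le j<\min\{j_{t+1},m\}$. Put
$$w_0=\gamma w/3,\qquad w_t=\gamma j_t/4\quad(t\ge1),\qquad \lambda_\gamma=(1-2\gamma)w/3.$$
Serve phase $t$ by the pattern of Lemma 2 with width $w_t$, shifted by $\lambda_\gamma+\alpha j_t+\sum_{s<t}w_s$. Consecutive phases are then at least $\alpha$ apart. Since $w_1+\dots+w_t\le\gamma j_t/2$,
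$$\lambda_\gamma+(1-\gamma)j\le p_k(j)\le\lambda_{\gamma/2}+(1-\gamma/2)j\qquad(k\in S_\gamma). \tag{6}$$
So the patterns of the sets $S_\gamma$ combine into one pattern with $0\le p_k(j)\le j+w/3$.

Take the shifted offsets of phase 0, which lie in $[\lambda_\gamma,\lambda_{\gamma/2}]$. The pattern fits them if $m\le j_1$. Otherwise $m-1>w$, and (6) gives $p_k(m-1)\le\lambda_\gamma+m-1$, so it fits them again.

A phase with $m_t$ tasks has $\gamma m_t/(w_t+1)\le4$. By Lemma 2, it costs $O(1)$ times the sum of $\Gamma_{S_\gamma}$ and the cost of $v$ on $S_\gamma$. Gaps between phases have length at most $2K$ and obey the same bound. There are $O(\log(2+m/(w+1)))$ phases, so summing over $\gamma$ gives (2).

*Downstream.* The array $n-1+\sigma-v_k(n-1-j)$ is a pattern of the same cost for the reversed line. The upstream construction turns it into a pattern $\tilde p$ with offsets $\tilde o$. Put $p_k(j)=w+m-1-\tilde p_k(m-1-j)$ and $o_k=w-\tilde o_k$. Then $p$ fits $o$, $\ 2w/3\le o_k\le w$, and $p_k(j)\ge j+2w/3$.

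The ranges of the three parts show that together they form the required pattern and offsets. ∎

**Proof of Lemma 4:** Put $w_0=0$, and $w_i=2^{i-2}$ for $i\ge1$ with $2^{i-1}\le K+1$. Apply Lemma 3 with width $w_i$ twice, for $\sigma=5K$ and for $\sigma=36\rho\,2^{i+1}$. Let $O^i$ be the sum of the two offset vectors. Its entries are at most $2^{i-1}$, and $O^0=0$.

For $i\ge1$, let $\varphi_i$ be $0$ up to $2^{i-1}-1$, be $1$ from $2^i-1$ on, and be linear in between. Then $\Lambda(w)=\sum_{i\ge1}\varphi_i(w)O^i$ vanishes at $0$ and is nondecreasing and 1-Lipschitz.

Given $w$, choose $i$ with $2^i\le w+1<2^{i+1}$. Then $w_i+1\ge(w+1)/8$, and $36\rho\,2^{i+1}$ lies between $36\rho(w+1)$ and twice that value. So the patterns of level $i$ satisfy (2) for the stated values of $\sigma$.

If such a pattern fits $o$, then $\Lambda_k(w)-o_k$ is nonnegative and nondecreasing in $k$. Adding it to all entries of station $k$ gives a pattern of the same cost that fits $\Lambda(w)$. ∎

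**Proof of Lemma 5:** *Case 1: $r_p>\tau$.* Then $r_p$ is the closing time of the class of $p$, so $a_p>r_p-T$. Every task $j\ge p$ with $a_j<r_p$ belongs to that class, which has at most $\min\{T,h+E_p\}$ tasks. Both claims follow.

*Case 2: $r_p=\tau$.* Let $\tau\in(nT,(n+1)T]$. At most $T$ tasks arrive in $(nT-3K,\tau)$.

For $\theta\in(\tau-3T,\tau]$, let $t$ be the end of a round with $\theta-3T<t\le\theta-2T$. By regularity, the tasks pending at $t$ arrived after $t-K$, so there are at most $T$ of them. The sweep at $t$ finishes them by $t+2T$. Hence
$$\text{every task pending at }\theta\text{ arrived after }t>\theta-3T. \tag{7}$$
Taking $\theta=\tau$ proves (a). It also shows that the tasks pending at $\tau$ lie in at most three rounds, all beginning after $\tau-3T$.

Let $E\le E_p$ count the tasks that are finished at $\tau$ and arrived after $\tau-6T$. Let $y$ be the least element of $\{h,2h,4h,\dots\}$ exceeding $E$, so $y\le2(E+h)$.

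Suppose that one of the three rounds had $\rho y$ arrivals by time $\tau-4\rho y$. Then Rule 2 acted for $y$ at some $\theta\in(\tau-3T,\tau-4\rho y]$, and the tasks that it took are finished at $\tau$. If it took $y$ tasks, they arrived after $\tau-6T$ by (7). If it took fewer, all tasks that arrived by $\theta$ are finished at $\tau$, including $\rho y$ from that round. Either way $E\ge y$, a contradiction.

So fewer than $3\rho y$ conveyor tasks arrived by $\tau-4\rho y$. Since $4\rho y\le\Delta_p$, claim (b) follows. ∎

**Proof of Lemma 6:** Fix $j$, and let $p\le j$ be the last conveyor task with $x_p=r_p$. Then $x_j=r_p+j-p$. For a task $l\ge p$, write $l=p+qQ+\nu$ with $0\le\nu<Q$. By Assumption 1,
$$Z(l):=a_l+K-r_p-(l-p)\ \ge\ K-\nu+(a_{p+\nu}-r_p). \tag{8}$$
If $a_{p+\nu}<r_p$, Lemma 5(a) shows that the right side exceeds $K-4T\ge3K/4$. Hence in all cases
$$Z(l)\ge\min\{K-\nu,\ 3K/4\}\ge h. \tag{9}$$

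Let $l_0$ attain the minimum in (3), and write $z=z_j$. We show that one of the following holds.

- **(A)** Some task $l\ge\max\{p,j-Q\}$ has $a_l\le x_j$ and $Z(l)\le z$.
- **(B)** Some integer $l<p$ has $z\ge h-1+(j-l)$ and $a_l\le r_p+z-K$.

If $a_{l_0}\le x_j$, then $\hat a_{l_0}=a_{l_0}$, and (A) holds with $l=l_0$. Otherwise put $l=l_0-Q<j$. The two terms in $\hat a_{l_0}$ give
$$z\ge h-1+(j-l),\qquad z\ge a_l+K-x_j+(j-l)=a_l+K-r_p-(l-p).$$
This is (A) if $l\ge p$, and (B) if $l<p$.

*(a)* Both alternatives give $z\ge h$. The term $l=j$ of (3) gives $z\le Z_j$, and $x_j\ge a_j$ gives $Z_j\le K$.

Next, $z_j+x_j-j=\min_l(\hat a_l+K-l)$. When $j$ increases by one, no $\hat a_l$ decreases. The new term, $l=j+Q$, is at least $a_j+K-j$, which is the term removed. So the minimum does not decrease.

*(b)* The conveyor tasks of a class have the same $r_j$, and hence the same $p$. Along the class, $\nu$ increases by one per task and wraps around at most once, since $T\le Q$.

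Consider a block that begins with $i$ and is not the last of its class. By (9), it has at least $Z_i/3=Z(i)/3\ge(K-\nu)/4$ tasks. Unless $\nu$ wraps around, the block reduces $K-\nu$ to at most $3/4$ of its value. Since $h\le K-\nu\le K$, there are $O(\log2R)$ blocks.

*(c)* Under (B) we would have $a_l\le r_p-6T$, whereas $a_j\ge a_p>r_p-3T$. The rank of $j$ would then be at most $j-l$, and its class would have at most $h-1+(j-l)\le z$ tasks. So (A) holds.

Since $Z(l)\le z<3K/4$, we have $a_{p+\nu}\ge r_p$. Then (8) gives
$$\nu\ge K-z,\qquad a_{p+\nu}\le r_p+z.$$
By Assumption 1, $a_{p+\nu-Q}\le r_p+z-K\le r_p-6T$. Therefore $E_p\le Q-\nu-1\le z-h$, and $\Delta:=\Delta_p\le8\rho z$. In particular, $z+\Delta\le9\rho z\le K/2$.

Let $i=p+\Delta+qQ$. The number $n=\nu-\Delta+1$ of tasks $i,\dots,l$ satisfies
$$K/2\le K-z-\Delta+1\le n\le K.$$
Lemma 5(b) and Assumption 1 give $a_i\ge r_p-\Delta+qK$. The inequality $Z(l)\le z$ gives $a_l\le r_p+z+qK$. So these tasks arrive within time $z+\Delta$, and their entries in $u^*$ span at most
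$$K+z+\Delta\le n-1+2(z+\Delta)\le n-1+18\rho z.$$
Finally, $Z(l)>0$ and $l\ge j-Q$ give $a_l>x_j-2K$. Hence all these arrivals lie in $[x_j-3K,x_j]$. ∎

**Proof of Lemma 7:** We prove punctuality by induction. Suppose that all tasks before $j$ are punctual. Then every loaded period beginning before $a_j+K$ is regular, and Rule 3 is well defined in it by Lemma 6(a). Let $t$ be the end of the round of $j$.

*Case 1: at most $T$ tasks arrive in $(t-K,t]$.* Then at most $T$ tasks are pending at $t$. By Rule 1, task $j$ is finished at $t+2T\le a_j+K$.

*Case 2: more than $T$ tasks arrive in $(t-K,t]$.* Then $[t,t+K]$ lies in a loaded period, beginning at some $\tau\le t$. If $j$ is not finished at $\tau$, it lies in a block. Let that block have first task $i$ and size $m$.

Since $Z_i\ge1$, we have $x_i\le a_i+K-1<t+K$, so the block is announced. Its entries are at most
$$x_i+\frac{z_i-1}2+m-1\le x_i+Z_i-1=a_i+K-1.$$
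Thus $j$ is punctual.

Next we show that whenever a run assigns time $s$ to a task $j>1$ at station $k$, some run assigns a time at most $s-\beta_k$ to task $j-1$ there. This is clear if $j-1$ is in the same run. Sweeps, head starts (including their completions) and first blocks begin with task $P(t)+1$ for some $t$ and have all entries at least $t$. For them the claim follows from the definition of $P(t)$.

It remains to consider consecutive blocks beginning with $i$ and $i'=i+m$. Put $\delta=x_{i'}-x_i-m\ge0$. Lemma 6(a) gives $z_{i'}\ge z_i-\delta$, so by Lemma 4,
$$x_{i'}+\Lambda_k\Big(\frac{z_{i'}-1}2\Big)\ge x_i+m+\Lambda_k\Big(\frac{z_i-1}2\Big).$$
Both patterns fit their offsets, so the blocks are at least one unit apart at station $k$.

Taking minima gives $u_k(j)\ge u_k(j-1)+\beta_k$. Each run covers an initial segment of the stations and is nondecreasing in $k$, so $u$ is nondecreasing in $k$. No run assigns a time before the task's arrival. Punctuality gives $u_M(j)\le a_j+K-1$. This proves (1).

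Every actual start is announced no later than it occurs, so $u$ can be executed on-line. ∎

**Proof of Theorem 1:** If $K<16$, use Lemma 1(c). If $h>T$, replace $h$ by $T$. Assumption 1 still holds, and then $R<32$. So we may use the controller of Section 5.1 with the timeout rule. By Lemmas 1 and 7, it suffices to bound $c(u)$.

For finitely many points on a line, the sorted path is a minimum spanning tree for the weights $g_k(|s-s'|)$. At each station, every run has an entry within $O(K)$ of an entry of $u^*$. Joining the paths of the runs to the path of $u^*$, and then deleting unused points, gives
$$c(u)\le c(u^*)+\sum_{\text{runs }p}\big(c(p)+O(\Gamma)\big). \tag{10}$$

For a round containing an arrival, let $C$ be $\Gamma$ plus the cost of $u^*$ restricted to the tasks arriving within $10K$ of that round. Since $K\le32T$, Lemma 1(a,b) shows that these numbers sum to $O(J^*)$. We bound each round's share of (10) in terms of $C$.

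Any $n\le K$ consecutive tasks among those just named give a restriction of $u^*$ to which Lemma 2 applies with $\alpha=1$ and $D=O(K)$. At a loaded time $t$, at least $T$ tasks arrived in $(t-4K,t]$. So if $t$ is within $K$ of the round, we may take $n=T$, and also $F(5K)+\Gamma\le C$.

*Sweeps.* Charge a sweep to the round of its last task. By punctuality, its $m\le K$ tasks arrived in the preceding $K$ time units. So each round is charged $O(1)$ sweeps. Lemma 2 with $n=m$ and $w=T$ bounds each by $O(C)$.

*Head starts.* Charge a head start to the round that triggers it. Then $\rho y\le K$, so $O(\log2R)$ values of $y$ occur. A completion costs $O(C)$, by Lemma 2 with $n=T$ and $w=y$.

For the initial part, Lemma 2 with $n=w=\rho y$ gives the bound $O((1+K/(\rho^2y))C)$. For a second bound, put $b=\lceil\rho y/\min\{2y,M\}\rceil$ and
$$p_k(ib+e)=ib+(b-1)L_k+e\beta_k\qquad(0\le e<b).$$
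On the stations with $L_k<2y$, and for at most $y$ tasks, this is a pattern with entries in $[0,2\rho y]$. The gaps inside batches have length $\beta_k$. In total they cost no more than $u^*$ pays on the first $y$ tasks of the round. There are at most $\min\{2y,M\}/\rho$ other gaps per station, each of length at most $b\le K$.

So a head start and its completion cost $O((1+\psi_y)C)$, where
$$\psi_y=\min\Big\{\frac y\rho,\ \frac M\rho,\ \frac K{\rho^2y}\Big\}.$$

*Blocks.* Charge a block to the round of its tasks. Let it have $m$ tasks, beginning with $i$, and put $w=(z_i-1)/2$. Since $w+1\ge z_i/2\ge h/2$, the logarithm in (2) is $O(\log2R)$.

If $m\le z_i$ or $z_i>K/(18\rho)$, apply Lemma 4 with $\sigma=5K$. Otherwise Lemma 6(c) gives $F(36\rho(w+1))+\Gamma\le C$, and we apply Lemma 4 with $\sigma=36\rho(w+1)$. In every case the block costs
$$O\big((\log2R+\rho m/K)\,C\big).$$

A round has at most $K$ tasks. It has $O(\log2R)$ classes, since class sizes double from $h$ until they reach $T$. Its blocks are announced within $K$ of it, hence in $O(1)$ loaded periods. By Lemma 6(b), they cost $O((\log^32R+\rho)C)$ in total.

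These bounds also absorb the terms $O(\Gamma)$ in (10). Summing over rounds gives
$$c(u)\lesssim\Big(\rho+\log^32R+\sum_{y=2^ih\le K}\psi_y\Big)J^*.$$
By geometric summation,
$$\sum_y\psi_y\lesssim\min\Big\{\frac K{\rho^2h},\ \sqrt{\frac K{\rho^3}},\ \frac{M\log2R}\rho\Big\}.$$
For $\rho=\lceil\min\{R^{1/3},K^{1/5}\}\rceil$ this is $O(\rho)$. Also $\log^32R\lesssim R^{1/5}\le\rho$, which proves the first bound. The choice $\rho=\lceil\sqrt{M\log2R}\,\rceil$ proves the second. ∎

**Proof of Theorem 2:** Put $G=\rho^2$, $H=\max\{h,\rho^2\}$ and $n=\rho H$. The line alternates $2G+1$ *slow* and $2G$ *fast* stations, beginning with a slow one. Slow stations have $\beta_k=1$ and no costs. Fast stations have $\beta_k=0$ and $W_k=I_k=B_k=1$. Let $d=K-1+L$.

Input A has $n$ tasks at time $0$. Input B has these tasks and $Q-n$ more at time $n$. Each input has at most $Q$ tasks, so both satisfy Assumption 1.

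*Step 1: off-line costs.* On either input, the first station can start task $j$ at time $j-1$. Let every fast station serve batches of $b$ tasks, with one wake-up per batch. Each slow station can then follow the previous slow one with a timetable lag of $b-1$, so $u_M(j)=j-1+2G(b-1)$.

For A, take $b=n$. This is feasible because $(2G+1)(n-1)<3\rho^3H<K$. Hence $J_A^*\le2\rho^2$.

For B, take $b=\lceil n/(2G)\rceil$, so $u_M(j)\le j-1+n$. This is feasible because $2n\le K$ and $Q\le K$. Hence $J_B^*\le2G\lceil Q/b\rceil\le8\rho^3K/H$.

*Step 2: the cost of a small lag.* Consider two slow stations with $G$ fast stations between them. Suppose that, for each of $m$ tasks, the timetable entries at these two stations differ by at most $D$. We claim that the schedule costs at least
$$\frac{mG^2}{4(D+G)}. \tag{11}$$

Call one of these tasks *quick* at a fast station $k$ if $u_{k+1}(j)-u_{k-1}(j)\le2D/G$. Each is quick at $G/2$ or more of the fast stations. Put $b'=\lceil2D/G\rceil+1$. If $j$ is quick at $k$ and $j'\ge j+b'$, then
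$$u_k(j')\ge u_{k-1}(j)+b'\ge u_k(j)+1.$$
A station with $m'$ quick tasks thus has at least $m'/b'$ starts that are pairwise at least one unit apart. As in Lemma 1(a), it costs at least $m'/b'$, however it sleeps. Summing over the stations gives $mG/(2b')$, which is at least (11).

*Step 3: the on-line cost.* Let $k$ be the central slow station, so $L_k=G$. Let $\mathcal E$ be the event that it actually starts task $H$ before time $n$. The inputs agree before time $n$, so $\mathcal E$ has the same probability under both.

If $\mathcal E$ occurs on A, apply (11) to the first half of the line with $m=H$ and $D=n\ge G$. The cost is at least $\rho^3/8\ge(\rho/16)J_A^*$.

Suppose that $\mathcal E$ fails on B. For $H\le j\le Q$ we then have $u_k(j)\ge n-G+j-H$. The deadline of task $Q$ forces
$$u_M(j)\le n+K-1-(Q-j)=n+j+h-2.$$
So (11) applies to the second half of the line with $D=3H$ and $m=Q-H+1\ge K/2$. The cost is at least $\rho^4K/(32H)\ge(\rho/256)J_B^*$.

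Either $\mathcal E$ or its complement has probability at least $1/2$. On the corresponding input, the expected cost is at least $\rho/512$ times the optimum. ∎
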